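\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\var}{\mathrm{var}}
\newcommand{\epol}{\pi^{e}}
\newcommand{\bpol}{\pi^{b}}
\newcommand{\Scal}{\mathcal S}
\newcommand{\cm}{\mathcal M}

\title{Overlap by Design:\\ The Exact Price of Horizon for Natural Stochastic Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural stochastic policies are built to overlap with the behavior policy in the actions they take. Guarantees that they escape the curse of horizon additionally assume overlap in the states they visit. We remove this assumption and determine the resulting dependence on the horizon $H$. We require only that transitions be dominated by some measure of finite mass $K$, as when the transition density is bounded on a bounded domain. No mixing, rank, or coverage condition is imposed. Let $k=\lfloor K\rfloor$. In time-homogeneous processes, a tilt of fixed strength $\delta$ can be evaluated in any finite realizable model from $\delta^{(2k-1+o(1))\log H/\log\log H}$ episodes. Modified treatment policies instead cost $H^{k-1+o(1)}$, as do pre-specified policies. The worst-case efficiency bounds are $H$ times these quantities. In time-varying processes, the efficiency bound of a tilt jumps from nearly quadratic to nearly exponential when $\log\delta$ passes the order $(\log H)^{1-k}$. All of these results are tight for every noninteger $K>2$.
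\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) estimates the value of a new policy from data logged under a behavior policy. Over a long horizon $H$, as in mobile health, importance sampling has exponentially large variance. Markov methods avoid this curse of horizon by weighting with the ratio $w$ of the two policies' state distributions \citep{liu,ku20,ku22}. Their guarantees are polynomial in $H$ and in an assumed bound on $w$. They are therefore only as good as that bound, which may itself grow with $H$.

\citet{source} propose natural stochastic policies as a way to obtain overlap by design. These policies either tilt the behavior policy or modify the action it would have taken. They show that the efficiency bounds have the same polynomial order as for a pre-specified policy. However, the design controls only the ratio of \emph{action} probabilities, and the bound on $w$ is still assumed. This leaves the motivating question open. Does a bounded deviation at every step keep the process where the data are?

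In this paper we answer the question for nonparametric Markov decision processes (MDPs) with dominated transitions. Table~\ref{tab} gives the answer in the time-homogeneous case. Tilting does deliver overlap by design: for a tilt of \emph{any} fixed strength, the price of the horizon is smaller than every power of $H$. The price is nevertheless unbounded, and we find the exact constant in its exponent. Modified treatment policies pay a polynomial of degree $k-1$, which is no better than a pre-specified policy. Thus policies that look alike when $w$ is assumed bounded separate once it is not.

Time-homogeneity is essential. In time-varying MDPs (TMDPs), every fixed tilt suffers the curse of horizon, already with three states. The Markov property still helps greatly. The largest safe tilt is an inverse polylogarithm of $H$, whereas importance sampling needs a tilt of order $H^{-1/2}$.

Section~\ref{sec:setup} gives definitions and related work. Section~\ref{sec:overlap} proves overlap. Sections~\ref{sec:bounds} and~\ref{sec:est} derive the efficiency bounds and sample complexities. Section~\ref{sec:tmdp} treats TMDPs and Section~\ref{sec:conc} concludes. All proofs are in the supplementary material.

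\begin{table}[t]
\centering
\caption{Worst-case horizon dependence in $K$-dominated MDPs, for $2\le k<K<k+1$.}\label{tab}
\begin{tabular}{lll}\toprule
 & Efficiency bound & Episodes at fixed accuracy\\\midrule
(a) Behavior policy & $O(H)$ & $O(1)$\\
(b) Tilting & $H\,\delta^{(2k-1+o(1))\log H/\log\log H}$ & $\delta^{(2k-1+o(1))\log H/\log\log H}$\\
(c) Modified treatment & $H^{k+o(1)}$ & $H^{k-1+o(1)}$\\
(d) Pre-specified & $H^{k+o(1)}$ & $H^{k-1+o(1)}$\\\bottomrule
\end{tabular}
\end{table}

\section{Setup and Background}\label{sec:setup}

\subsection{Problem Setup and Definitions}

An MDP has standard Borel state and action spaces, an initial law $p_1$, and a kernel $p(r,s'\mid s,a)$ with rewards $r\in[0,1]$. The discount is $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. An \emph{episode} continues after each step with probability $\gamma$, so its length $T$ has mean $H$. The value of the evaluation policy $\epol$ is the normalized discounted reward $J=\E_{\epol}[H^{-1}\sum_{t\le T}r_t]$. Its unnormalized $q$- and $v$-functions take values in $[0,H]$.

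Let $P_e$ and $P_b$ be the state-to-state kernels of $\epol$ and of the unknown behavior policy $\bpol$. Define the occupancy $d^e=(1-\gamma)\sum_{t\ge0}\gamma^tp_1P_e^t$, and likewise $d^b$. If $p_1$ is stationary for $\bpol$, then $d^b=p_1$. The density ratios are $\eta=\epol/\bpol$, $w=d^e/d^b$, and $\mu=w\eta$. We write $\nu f$ for $\int f\,\mathrm d\nu$.

\begin{definition}[Dominated transitions]
An MDP is \emph{$K$-dominated} if some measure $\Lambda$ of total mass $K$ satisfies $p(s'\in A\mid s,a)\le\Lambda(A)$ for all $s,a,A$. We set $k=\lfloor K\rfloor$.
\end{definition}

This holds for bounded densities on a bounded domain, for bounded dynamics with additive Gaussian noise, and for finite state spaces. The measure $\Lambda$ need not be known or related to the data. When $K\ge2$, the chain may be reducible or mix arbitrarily slowly.

Throughout, $\epsilon\in(0,1/2)$ is arbitrary. The letter $c$ denotes constants that depend only on $K$, $\epsilon$, and the parameter $\delta$ or $C$ below. Terms $o(1)$ refer to $H\to\infty$ with $K,\delta,C$ fixed. Let
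\[
\psi(L)=L/\log(e+L),\qquad L\ge0 .
\]
This function is increasing, and $\psi(L)/L$ decreases to zero. In particular, $\psi$ is subadditive.

\subsection{Natural Stochastic Policies}

We use the two families of \citet{source}, which build on \citet{kennedy} and on the literature on modified treatments \citep{diaz}. We allow tilts to depend on the state.

\begin{definition}[Tilting policy]
A \emph{$\delta$-tilt} is a policy $\epol(a\mid s)\propto u(s,a)\bpol(a\mid s)$, where $1\le u\le\delta$.
\end{definition}

\begin{definition}[Modified treatment policy]
Given a map $\tau$, this policy draws $a\sim\bpol(\cdot\mid s)$ and takes the action $\tau(s,a)$.
\end{definition}

A $\delta$-tilt always has $1/\delta\le\eta\le\delta$. For modified treatment and pre-specified policies we impose the usual positivity condition $\eta\le C$.

\subsection{Off-Policy Evaluation and Overlap}

Analyses of marginalized OPE, including recent ones \citep{vdl}, take coverage of states as given. \citet{mehrabi} relax it to a tail condition on $w$. Their results, with those of \citet{hu}, show that positivity and mixing alone can force rates slower than $n^{-1/2}$. \citet{kim} study tilts over many time points using cumulative weights. Domination appears in batch learning with the \emph{data distribution} as the dominating measure \citep{xie}, which assumes coverage outright. With an arbitrary measure it is the pushforward coverability of \citet{amortila}, who explore online to find covering data. We show that passively logged data already suffice.

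The closest results concern finite chains. Entrywise perturbation theory \citep{ocinneide}, like the finite-memory bound of \citet{hellman}, gives $w\le\delta^{O(|\Scal|)}$ for tilts. This is vacuous for continuous states. Standard perturbation bounds on general spaces use ergodicity coefficients or drift conditions \citep{mouhoubi}. In the time-varying case, the relevant work is on the coin problem for branching programs \citep{brody,steinberger}; see Remark~\ref{rem:coin}.

\section{Overlap by Design}\label{sec:overlap}

We compare the two policies on a class of events that serves both for variances and for finite samples. For $f:\Scal\to[0,1]$, let an alarm ring at step $t$ with probability $f(s_t)$. The probability that it rings during an episode is
\[
F^e(f)=\E_{\epol}\Big[1-\prod_{t\le T}\{1-f(s_t)\}\Big],
\]
and $F^b(f)$ is defined likewise. For an indicator $f$, this is the probability of ever visiting a set.

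\subsection{Tilting Policies}

\begin{theorem}\label{thm:tilt}
Let $\epol$ be a $\delta$-tilt in a $K$-dominated MDP. Whenever the left-hand sides are positive,
\begin{align}
F^e(f)&\le c\,\delta^{(1+\epsilon)\psi(L)}F^b(f), & L&=(2k-1)\log H+\log\{\|f\|_\infty/F^e(f)\},\label{eq:tiltF}\\
d^e(A)&\le c\,\delta^{(1+\epsilon)\psi(L')}d^b(A), & L'&=(2k-2)\log H+\log\{1/d^e(A)\}.\label{eq:tiltd}
\end{align}
\end{theorem}

Consequently every fixed moment of $w$ is finite and at most $H^{o(1)}$. The mechanism is as follows. Domination leaves room for at most $k$ regions in which the process can linger. A tilt can be amplified along a path between such regions, by a factor $\delta$ per step. But a path through $N$ distinct stages must share the mass $K$ among them, so its probability is about $N^{-N}$. Only paths with $N\lesssim\log H/\log\log H$ are completed within an episode.

\subsection{Modified Treatment Policies}

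\begin{theorem}\label{thm:mtp}
Let $\epol$ be any stationary policy with $\eta\le C$ in a $K$-dominated MDP. Then
\[
F^e(f)^{1+\epsilon}\le cH^{k-1+\epsilon}F^b(f),\qquad d^e(A)^{1+\epsilon}\le cH^{k-1+\epsilon}d^b(A).
\]
\end{theorem}

This includes deterministic policies, and the exponent does not depend on $C$. The loss relative to tilts arises because $\epol$ may eliminate an action entirely.

\section{Efficiency Bounds}\label{sec:bounds}

The influence functions derived in \citep{source,ku22} have the form $\mu(s,a)\xi$, where
\[
\xi=r+\gamma v(s')-v(s),\qquad \xi=r+\gamma q(s',\tau(s',a'))-q(s,a),\qquad \xi=r+\gamma v(s')-q(s,a)
\]
for tilting, modified treatment, and pre-specified policies, respectively. By the efficiency bound we mean $\Upsilon=\E[\mu^2\xi^2]$, with $s\sim d^b$ and $a,a'$ drawn from $\bpol$.

\begin{theorem}\label{thm:eff}
Fix $\delta,C>1$. Suprema are over $K$-dominated MDPs, behavior policies, and evaluation policies of the stated type.
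\begin{enumerate}
\item[(a)] For $\delta$-tilts, $\sup\Upsilon\le H\,\delta^{(2k-1+o(1))\log H/\log\log H}$, with equality for noninteger $K>2$.
\item[(b)] For modified treatment policies with $\eta\le C$, $\sup\Upsilon\le H^{k+o(1)}$, with equality for $K\ge2$. The same holds for pre-specified policies.
\end{enumerate}
\end{theorem}

\begin{remark}[Without domination]
Let the state be the history of binary actions, let $\bpol$ be uniform, and let rewards be fair coins. For the tilt $u(1)=\delta$, $u(0)=1$, we get $\E[w^2]=(1-\gamma)\sum_t(\gamma\chi)^t$ with $\chi=2(1+\delta^2)/(1+\delta)^2>1$. Hence $\Upsilon=\infty$ for large $H$. The Markov property alone gives no guarantee.
\end{remark}

\section{Estimation and Learning}\label{sec:est}

The same rates govern finite samples. Suppose we observe $n$ independent episodes under $\bpol$ and know $p_1$. To separate the price of the horizon from that of function approximation, let $\cm$ be a finite class of pairs $(\bpol,p)$ containing the truth. Choose a pair by maximum likelihood, and let $\hat J$ be the value of the intervention in the fitted model.

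\begin{theorem}[Upper bounds]\label{thm:upper}
Suppose the true MDP is $K$-dominated, and let $\Delta,\alpha\in(0,1)$. With probability at least $1-\alpha$, we have $|\hat J-J|\le\Delta$ simultaneously for
\begin{enumerate}
\item[(a)] all $\delta$-tilts, if $n\ge c\,\Delta^{-2-\epsilon}\,\delta^{(2k-1+\epsilon)\psi(\log H)}\log(|\cm|/\alpha)$;
\item[(b)] all modified treatment and pre-specified policies with $\eta\le C$, if $n\ge c\,\Delta^{-2-\epsilon}H^{k-1+\epsilon}\log(|\cm|/\alpha)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\delta,C>1$ and $K\ge2$. There is $\Delta_0>0$, depending only on $k$, with the following property. In each case below there are two $K$-dominated MDPs, with a common known $\bpol$, such that any estimator with $\P(|\hat J-J|\le\Delta_0)\ge2/3$ in both needs
\begin{enumerate}
\item[(a)] $n\ge\delta^{(2k-1-o(1))\log H/\log\log H}$, for a $\delta$-tilt and noninteger $K$;
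\item[(b)] $n\ge H^{k-1}/c$, for a policy with $\eta\le C$ that is both a modified treatment policy and pre-specified.
\end{enumerate}
\end{theorem}

\begin{remark}[Learning]
\citet{source} close by asking how to learn natural stochastic policies. Theorem~\ref{thm:upper} is uniform over interventions. Maximizing $\hat J$ over any family of $\delta$-tilts therefore has regret at most $2\Delta$. This needs no coverage assumption, no pessimism, and no bound on the complexity of the family.
\end{remark}

\begin{remark}[Partial compliance]
Suppose a modification with $\eta\le C$ is applied at each step only with probability $\lambda<1$. The resulting policy is the tilt by $u=1+\lambda\eta/(1-\lambda)$, so Theorem~\ref{thm:tilt} applies. The proof of Theorem~\ref{thm:upper} allows randomized $\tau$. Any fixed rate of noncompliance thus lowers the number of episodes from $H^{k-1+o(1)}$ to $H^{o(1)}$.
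\end{remark}

\section{Extension to Time-Varying Markov Decision Processes}\label{sec:tmdp}

Now let episodes have exactly $H\ge3$ steps, and let transitions, policies, and tilts depend on $t$. The TMDP is $K$-dominated if each transition is. Write $p^e_t,p^b_t$ for the laws of $s_t$. As in \citep{source}, the estimand is the unnormalized total reward. The second moment of its influence function is
\[
\Upsilon=\var[v_1(s_1)]+\sum_{t=1}^H\E[\mu_t^2\xi_t^2],\qquad \xi_t=r_t+v_{t+1}(s_{t+1})-v_t(s_t),
\]
where $\mu_t$ is the state-action density ratio at time $t$. On-policy, its worst-case order is $H^2$.

\begin{theorem}\label{thm:tmdp}
Let $K\ge2$. There are $c,c_1,c_2>0$, depending only on $K$ and $\epsilon$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\log\delta\le c_1(\log H)^{1-k}$, every $\delta$-tilt in every $K$-dominated TMDP satisfies
\[
p_t^e(A)^{1+\epsilon}\le2^\epsilon p_t^b(A)\ \text{ for all }t,A,\qquad \Upsilon\le cH^{2+\epsilon}.
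\]
\item[(b)] If $K$ is not an integer, $H\ge c$, and $\log\delta\ge c_2(\log H)^{1-k}$, then some $\delta$-tilt in a $K$-dominated TMDP with $k+1$ states has $\Upsilon\ge\exp(H^{1-\epsilon})$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison to the coin problem]\label{rem:coin}
Building on \citet{brody}, \citet{steinberger} showed that the smallest bias a branching program of fixed width $j$ can detect from $H$ coin tosses has order $(\log H)^{2-j}$. We borrow their idea of reducing width by conditioning on most steps. Our lower bound adapts the alternating amplification used in that literature \citep{amano}. Theorem~\ref{thm:tmdp} goes further in two ways. It allows infinitely many states, and it bounds ratios of arbitrarily small probabilities, as a bound on $\Upsilon$ requires.
\end{remark}

\section{Conclusions}\label{sec:conc}

Under dominated transitions, overlap in actions implies overlap in states. The price is subpolynomial for tilts and polynomial for modified treatments. Without time-homogeneity, tilts must shrink polylogarithmically.

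Three limitations remain. First, the results are sharp for fixed $K$, which can be large when states are high-dimensional or nearly deterministic. Second, for integer $K$ our lower bounds for tilts hold with $k=K-1$ and our upper bounds with $k=K$. Third, we make no claim that the estimator of Section~\ref{sec:est} is computationally efficient.

\begin{thebibliography}{99}\small
\bibitem[Amano(2009)]{amano} K. Amano. Bounds on the size of small depth circuits for approximating majority. \emph{ICALP}, 2009.
\bibitem[Amortila et al.(2024)]{amortila} P. Amortila, D. Foster, and A. Krishnamurthy. Scalable online exploration via coverability. \emph{ICML}, 2024.
\bibitem[Brody and Verbin(2010)]{brody} J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. \emph{FOCS}, 2010.
\bibitem[D\'iaz et al.(2023)]{diaz} I. D\'iaz, N. Williams, K. Hoffman, and E. Schenck. Nonparametric causal effects based on longitudinal modified treatment policies. \emph{JASA}, 2023.
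\bibitem[Foster et al.(2024)]{foster} D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
\bibitem[Hellman and Cover(1970)]{hellman} M. Hellman and T. Cover. Learning with finite memory. \emph{Ann. Math. Statist.}, 1970.
\bibitem[Hu and Wager(2023)]{hu} Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Ann. Statist.}, 2023.
\bibitem[Jacod and Shiryaev(2003)]{jacod} J. Jacod and A. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, 2003.
\bibitem[Kallus and Uehara(2020a)]{source} N. Kallus and M. Uehara. Efficient evaluation of natural stochastic policies in offline reinforcement learning. arXiv:2006.03886, 2020.
\bibitem[Kallus and Uehara(2020b)]{ku20} N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{JMLR}, 2020.
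\bibitem[Kallus and Uehara(2022)]{ku22} N. Kallus and M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Oper. Res.}, 2022.
\bibitem[Kennedy(2019)]{kennedy} E. Kennedy. Nonparametric causal effects based on incremental propensity score interventions. \emph{JASA}, 2019.
\bibitem[Kim et al.(2019)]{kim} K. Kim, E. Kennedy, and A. Naimi. Incremental intervention effects in studies with dropout and many timepoints. arXiv:1907.04004, 2019.
\bibitem[Liu et al.(2018)]{liu} Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. \emph{NeurIPS}, 2018.
\bibitem[Mehrabi and Wager(2024)]{mehrabi} M. Mehrabi and S. Wager. Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201, 2024.
\bibitem[Mouhoubi(2021)]{mouhoubi} Z. Mouhoubi. Perturbation and stability bounds for ergodic general state Markov chains with respect to various norms. \emph{Le Matematiche}, 2021.
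\bibitem[O'Cinneide(1993)]{ocinneide} C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.}, 1993.
\bibitem[Steinberger(2013)]{steinberger} J. Steinberger. The distinguishability of product distributions by read-once branching programs. \emph{CCC}, 2013.
\bibitem[van der Laan and Kallus(2026)]{vdl} L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
\bibitem[Xie and Jiang(2021)]{xie} T. Xie and N. Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
\end{thebibliography}

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix
\section{Proofs}

We freely replace $\epsilon$ by a constant multiple of itself. We also use Gallai's interval theorem: if a family of compact intervals has no $N+1$ pairwise disjoint members, then some set of $N$ points meets every member.

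\subsection{A Fluctuation Inequality}

The following lemma is the core of the paper.

\begin{lemma}\label{lem:key}
Let $P$ be a Markov kernel with $P(s,\cdot)\le\Lambda$ for all $s$. Let $\gamma\in[\gamma_0,1)$ with $\gamma_0>0$, let $H=1/(1-\gamma)$, and let $d=(1-\gamma)\sum_{t\ge0}\gamma^t\nu P^t$ for a probability measure $\nu$. Suppose $V$ is bounded, $0\le V-\gamma PV\le1$, and $J:=\nu V/H>0$. Put $m=PV$ and $\sigma(s)=\int\{V(s')-m(s)\}_+P(s,\mathrm ds')$. Then
\[
\gamma\,d\sigma\le J\{(1+\epsilon)\psi(L)+c\},\qquad L=(2k-2)\log H+\log(1/J),
\]
where $c$ depends only on $K,\epsilon,\gamma_0$.
\end{lemma}

\begin{proof}
Let $f=V-\gamma PV$. Then $V=\sum_t\gamma^tP^tf\in[0,H]$ and $J=df\le1$. Given $s$, let $Y=V(s')$ with $s'\sim P(s,\cdot)$, so that $\E|Y-m|=2\sigma$. The law of $Y$ is dominated by $\bar\Lambda=\Lambda\circ V^{-1}$. Set
\[
\rho=\tfrac14\{1-K/(k+1)\}\le\tfrac18,\qquad B=1+\frac2{\epsilon\rho},\qquad \kappa=\frac1{3+\log(1/J)}.
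\]
Call a set of reals \emph{heavy} if its $\bar\Lambda$-mass is at least $1-2\rho$. Since $1-2\rho>K/(k+1)$, there are no $k+1$ disjoint heavy sets.

\paragraph{Part 1: Reduction to disjoint intervals.}
Define the one-step local time
\[
\ell_s(y)=\E(Y-y)_+-\{m(s)-y\}_+=\min\{\E(Y-y)_+,\E(y-Y)_+\}.
\]
It is $1$-Lipschitz and unimodal, with maximum $\sigma(s)$ at $m(s)$. It vanishes outside $(\inf V,\sup V)$. For $y\ge0$ we have $(V-y)_+\le f+\gamma(m-y)_+$. Since $\gamma\,dP\le d$, we obtain the Tanaka-type bound
\begin{equation}\label{eq:tanaka}
\gamma\int\ell_s(y)\,d(\mathrm ds)\le d(V-y)_+-\gamma\,d(m-y)_+\le J .
\end{equation}

Call $s$ negligible if $\sigma(s)\le\kappa\{J+m(s)/H\}$. We have
\[
\gamma\,dm\le dV=\sum_{j\ge0}(1-\gamma)\sum_{t\ge j}\gamma^t\nu P^tf\le\sum_{j\ge0}\min(J,\gamma^j)\le HJ\{2+\log(1/J)\}.
\]
So negligible states contribute at most $J$ to $\gamma\,d\sigma$. For every other state, let $I_s=\{y:\ell_s(y)\ge(1-\epsilon)\sigma(s)\}$. This is a compact interval containing $[m-\epsilon\sigma,m+\epsilon\sigma]$. If at most $N$ of these intervals can be pairwise disjoint, Gallai's theorem and \eqref{eq:tanaka} give
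\begin{equation}\label{eq:pierce}
\gamma\,d\sigma\le J+NJ/(1-\epsilon).
\end{equation}
Fix a finite disjoint family. It remains to bound its size.

\paragraph{Part 2: Each interval uses up dominating mass.}
Choose greedily a grid from $\inf V$ to $\sup V$ with at most $K/\rho+1$ open cells, each of $\bar\Lambda$-mass at most $\rho$. Discard the at most $c$ intervals that contain a grid point or the midpoint of a cell. Each remaining $I_s$ lies in a half-cell. Call the grid point adjacent to that half-cell its \emph{base}. Let $g$ be the length of the cell. Let $x$ and $\bar x$ be the distances from the base to $m(s)$ and to the far end of $I_s$.

In this part, translate and reflect so that the base is $0$ and $m=x>0$. Outside the cell $|Y-m|\ge x$, and $0\notin I_s$. Hence
\begin{equation}\label{eq:scale}
x/4\le\sigma\le x/\epsilon,\qquad \bar x\ge(1+\epsilon/4)x .
\end{equation}
Markov's inequality gives $\bar x\,\P(Y>B\bar x)\le\sigma/(B-1)\le\epsilon\sigma/2$. Therefore
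\[
\epsilon\sigma=\ell_s(x)-\ell_s(\bar x)=\int_x^{\bar x}\P(Y>y)\,\mathrm dy\le\bar x\,\bar\Lambda((x,B\bar x])+\epsilon\sigma/2,
\]
so $\bar\Lambda((x,B\bar x])\ge\epsilon x/(8\bar x)$. Within a half-cell the intervals $[x,\bar x]$ are disjoint. By \eqref{eq:scale}, the intervals $(x,B\bar x]$ cover each point at most $c$ times. Summing over the whole family,
\begin{equation}\label{eq:mass}
\sum x/\bar x\le c .
\end{equation}
Also $\P(|Y|>Bx)\le2\sigma/\{(B-1)x\}\le\rho$. Subtracting the mass of the cell shows that
\begin{equation}\label{eq:heavy}
Bx<g\quad\Longrightarrow\quad[-Bx,0]\text{ is heavy}.
\end{equation}

\paragraph{Part 3: The available range of scales.}
For each occupied half-cell, let $h$ be $B$ times its smallest $x$. Its intervals satisfy $\sum\log(\bar x/x)\le\log B+\log(g/h)$. We now bound the sum of $\log(g/h)$ over \emph{long} half-cells, meaning those with $h<g$.

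Consider a long left half-cell with base $a$. By \eqref{eq:heavy}, $[a-h,a]$ is heavy. By \eqref{eq:scale} and non-negligibility, $h\ge\kappa(HJ+a)/H$. Assign it the class
\[
\lfloor\bar\Lambda((-\infty,a])/(1-2\rho)\rfloor\in\{1,\dots,k\}.
\]
If two bases $a<a'$ share a class, then $(a,a']$ is not heavy, so $h'\ge a'-a\ge g$. The sum over a class therefore telescopes to at most
\[
\log(g_{\rm last}/h_{\rm first})\le\log(H/\kappa)+\log\{g_{\rm last}/(HJ+a_{\rm first})\}.
\]
Moreover, $g_{\rm last}$ is at most the first base of the next occupied class. With $j\ge1$ occupied classes, a second telescoping bounds the total by $j\log(H/\kappa)+\log\{g^*/(HJ)\}$. Here $g^*$ belongs to the highest long left half-cell, whose base we call $a^*$.

If $j<k$, use $g^*\le H$. If $j=k$, then $(a^*,\infty)$ is not heavy, so $PV\le\sup V-2\rho(\sup V-a^*)$ everywhere. Since $V\le1+PV$, this forces $g^*\le\sup V-a^*\le1/(2\rho)$. In both cases, left half-cells contribute at most
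\[
(k-1)\log H+\log(1/J)+k\log(1/\kappa)+c .
\]

Now consider a long right half-cell with base $b$. Then $[b,b+h]$ is heavy. Since $m\ge b/2$ and $h\ge2\sigma$ for its innermost interval, $h\ge\kappa b/H$. Define classes as before using $\bar\Lambda([b,\infty))$. Telescoping downward, a class with highest base $b$ contributes at most
\[
\log\frac{H(b-\inf V)}{\kappa b}\le\log(H/\kappa).
\]
For class $k$, the set $(-\infty,b)$ is not heavy. Hence $V\ge\gamma PV\ge\gamma\{\inf V+2\rho(b-\inf V)\}$ everywhere, which gives $b-\inf V\le b/(2\gamma\rho H)$. That class contributes only $\log(1/\kappa)+c$. Right half-cells thus contribute at most $(k-1)\log H+k\log(1/\kappa)+c$.

\paragraph{Final part.}
We have shown $\sum\log(\bar x/x)\le L+2k\log(3+L)+c$. If $N'$ intervals remain, then \eqref{eq:mass} and Jensen's inequality show that the left side is at least $N'\log(N'/c)$. So $N'\le(1+\epsilon)\psi(L)+c$, and \eqref{eq:pierce} concludes the proof.
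\end{proof}

\subsection{Proofs for Section~\ref{sec:overlap}}

With $f=\mathbf 1_A/H$, the expected number of alarms in an episode is $d^e(A)$. After the first alarm, the expected number of further alarms is at most one. Hence
\begin{equation}\label{eq:Fd}
F^e(\mathbf 1_A/H)\le d^e(A)\le2F^e(\mathbf 1_A/H),
\end{equation}
and likewise for $\bpol$. In both theorems it therefore suffices to prove the statement about $F$.

\begin{proof}[Proof of Theorem~\ref{thm:tilt}]
For $\theta\in[0,1]$, let $P_\theta$ be the kernel of the policy proportional to $u^\theta\bpol$. It is dominated by $\Lambda$. The alarm probability is $F_\theta=p_1V_\theta>0$, where $V_\theta=f+\gamma(1-f)P_\theta V_\theta\in[0,1]$. Note that
\[
V_\theta-\gamma P_\theta V_\theta=f(1-\gamma P_\theta V_\theta)\in[0,\|f\|_\infty].
\]
So Lemma~\ref{lem:key} applies to $V_\theta/\|f\|_\infty$, with $J=F_\theta/(H\|f\|_\infty)$ and
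\[
L_\theta=(2k-1)\log H+\log(\|f\|_\infty/F_\theta).
\]

Let $\sigma_\theta$ be the fluctuation of $V_\theta$ under $P_\theta$, as defined in the lemma, and let dots denote derivatives in $\theta$. We have $\dot P_\theta V_\theta(s)=\mathrm{cov}_\theta[\log u(s,a),V_\theta(s')\mid s]$. Since $0\le\log u\le\log\delta$, this is at most $\sigma_\theta(s)\log\delta$ in absolute value. Differentiating the equation for $V_\theta$ gives
\[
|\dot F_\theta|\le\sum_{t\ge0}\gamma^{t+1}p_1P_\theta^t|\dot P_\theta V_\theta|\le F_\theta\{(1+\epsilon)\psi(L_\theta)+c\}\log\delta .
\]
Thus $|\dot L_\theta|\le\{(1+\epsilon)\psi(L_\theta)+c\}\log\delta$. Since $\psi(L)=o(L)$, this first gives $\max_\theta L_\theta\le(1+\epsilon)L_1+c$. Substituting back yields $L_0-L_1\le(1+\epsilon)^2\psi(L_1)\log\delta+c$, which is \eqref{eq:tiltF}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mtp}]
We may assume $F^e>0$ and $F^b\le1/2$. Here we vary the discount instead of the policy. Put $\bar f=1-f$ and $z_0=1/(4C)$. For $z\in[z_0,\gamma]$ let $V_z=\sum_{t\ge0}(z\bar fP_e)^tf$. Then $p_1V_\gamma=F^e$ and $0\le V_z-zP_eV_z\le1$.

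\paragraph{Part 1: The endpoints.}
The measure $\omega=\sum_{t\ge0}p_1(\gamma\bar fP_b)^t$ satisfies $\omega f=F^b$ and $\omega=p_1+\omega(\gamma\bar fP_b)$. Comparing total masses, the last term equals $\gamma H(1-F^b)\nu_1$ for a probability measure $\nu_1\le\Lambda$. Hence $\omega\ge p_1+H\nu_1/4$. Since $P_e\le CP_b$, we have $\omega(z_0\bar fP_e)\le\omega/2$, and so $\omega V_{z_0}\le2F^b$. With $\rho,B$ as in Lemma~\ref{lem:key}, define
\[
\Psi(z)=\max\{p_1V_z/H,\ B(1-z)\nu_1V_z\}\in(0,B].
\]
Then $\Psi(\gamma)\ge F^e/H$ and $\Psi(z_0)\le8BF^b/H$.

\paragraph{Part 2: The derivative.}
Fix $z$. Let $\nu\in\{p_1,\nu_1\}$ be the measure attaining the maximum, and put $G=\nu V_z$. Use the notation of Lemma~\ref{lem:key} and its proof for $(P_e,z,\nu,V_z)$. Then $J=(1-z)G\ge\Psi/B$, and
\[
z\,\partial_zG=\sum_{t\ge1}\nu(z\bar fP_e)^tV_z\le\frac z{1-z}\,dm .
\]
We split the right side over three sets of states. States with $\sigma\ge\epsilon\rho m$ contribute at most $G\{2\psi(L)+c\}/(\epsilon\rho)\le G(\epsilon L+c)$, by the lemma. States with $m\le\epsilon G$ contribute at most $\epsilon G/(1-z)$.

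For each remaining state, Markov's inequality shows that $[(1-\epsilon)m,(1+\epsilon)m]$ is heavy. So $k$ points meet all these intervals. Optional stopping for the supermartingale $z^tV_z(s_{t+1})$ gives $d(V_z\ge y)\le G/y$ for $y>0$. States whose interval contains a given point $y$ have $m\le y/(1-\epsilon)$ and $V_z\ge zy/(1+\epsilon)$. They therefore contribute at most $(1+4\epsilon)G/(1-z)$.

If $\nu=p_1$, then $\nu_1V_z\le G/B$, so $[0,\epsilon G/2]$ is heavy. All the intervals lie strictly above it, so $k-1$ points suffice. If $\nu=\nu_1$, the factor $1-z$ in $\Psi$ subtracts $z/(1-z)$ from $z\,\partial_z\log\Psi$. In either case, $\lambda(z)=\log\{B/\Psi(z)\}$ satisfies, almost everywhere,
\[
-z\lambda'(z)\le\frac{k-1+(4k+1)\epsilon}{1-z}+\epsilon\{2k\log H+\lambda(z)\}+c .
\]

\paragraph{Final part.}
Gr\"onwall's inequality gives $\lambda(z_0)\le z_0^{-\epsilon}[\lambda(\gamma)+\{k-1+O(\epsilon)\}\log H+c]$, where the implied constant depends only on $k$ and $C$. By Part 1,
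\[
\log(1/F^b)\le\{1+O(\epsilon)\}\log(1/F^e)+\{k-1+O(\epsilon)\}\log H+c .\qedhere
\]
\end{proof}

\subsection{Upper Bounds for Sections~\ref{sec:bounds} and~\ref{sec:est}}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:eff}]
Let $\E_e$ take $s\sim d^e$ and $a\sim\epol$. Then $\Upsilon\le\|\eta\|_\infty\E_e[w\xi^2]$ and $|\xi|\le H$. For the two natural policies, $\xi=r+\gamma U'-U$, where $U$ is $v(s)$ or $q(s,a)$ and $U'$ is the same function at the next step of $\epol$. The Bellman equation and $\gamma\,d^eP_e\le d^e$ give
\[
\E_e\xi^2=\E_e(r+\gamma U')^2-\E_eU^2\le1+2H\le3H .
\]
The pre-specified $\xi$ is a conditional expectation of such a variable, so it obeys the same bound.

Let $w^\downarrow$ be the decreasing rearrangement of $w$ under $d^e$. The Hardy--Littlewood inequality gives
\[
\E_e[w\xi^2]\le H^2\int_0^{\min(1,3/H)}w^\downarrow(z)\,\mathrm dz\le3H\int_0^1w^\downarrow(z/H)\,\mathrm dz .
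\]
The set $A=\{w\ge w^\downarrow(z)\}$ has $d^e(A)\ge z$ and $d^e(A)\ge w^\downarrow(z)d^b(A)$. Theorems~\ref{thm:tilt} and~\ref{thm:mtp} thus bound $w^\downarrow(z/H)$ by
\[
c\,\delta^{(1+\epsilon)\psi((2k-1)\log H)}\,\delta^{(1+\epsilon)\psi(\log(1/z))}\qquad\text{and}\qquad cH^{k-1+2\epsilon}z^{-\epsilon},
\]
respectively. Both are integrable in $z$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Parts 1 and 3 are standard Hellinger-process arguments \citep{jacod}; see \citep{foster} for a related horizon-free analysis of maximum likelihood. Let $\mathsf h^2(Q,Q')=1-\int\sqrt{\mathrm dQ\,\mathrm dQ'}$. For a candidate $(\hat\pi^b,\hat p)$, let $h(s)=\mathsf h^2(\bpol p,\hat\pi^b\hat p)$ compare the laws of $(a,r,s')$ given $s$. Define $h^e(s)$ likewise for the evaluation policies. Martingale arguments below are conditional on the independent length $T$.

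\paragraph{Part 1: The fit.}
Let $Z$ be the square root of the candidate's likelihood ratio on one episode, and let $\Pi=\prod_{t\le T}\{1-h(s_t)\}$. Iterated expectations give $\E[Z/\Pi]\le1$, with $0/0=0$. By Cauchy--Schwarz, $\E\sqrt Z\le(\E\Pi)^{1/2}\le e^{-F^b(h)/2}$. So the candidate is at least as likely as the truth with probability at most $e^{-nF^b(h)/2}$. By a union bound, with probability at least $1-\alpha$ the fitted model satisfies
\begin{equation}\label{eq:mle}
F^b(h)\le2\log(|\cm|/\alpha)/n .
\end{equation}

\paragraph{Part 2: $h^e\le ch$.}
For a tilt, multiply the two root densities by $\sqrt u$. Their distance grows by a factor of at most $\sqrt\delta$, and their norms are now at least one. Normalizing is then the projection onto the unit ball, which is a contraction. So $h^e\le\delta h$. For the other policies, the triangle and data-processing inequalities give
\[
\sqrt{h^e}\le\mathsf h(\epol p,\epol\hat p)+\mathsf h(\epol,\hat\pi^e)\le\sqrt C\,\mathsf h(\bpol p,\bpol\hat p)+\sqrt h\le(2\sqrt C+1)\sqrt h .
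\]

\paragraph{Part 3: The value.}
Work under the true evaluation law. Let $Z_t$ be the root likelihood ratio of the fitted evaluation law after $t$ steps. Put $S=\sum_{t\le T}h^e(s_t)$ and $x=\E\min(1,S)$. By Part 2, $x\le cF^e(h)$. Let $t^*$ be the first $t\ge0$ at which $t=T$, or $Z_t\ge2$, or $\sum_{i\le t+1}h^e(s_i)>1$. Then
\[
1-\E Z_{t^*}=\E\sum_{t\le t^*}Z_{t-1}h^e(s_t)\le2x .
\]
Since $\E Z_{t^*}^2\le1$, also $\E(Z_{t^*}-1)^2\le4x$. On $\{t^*<T\}$ we have $Z_{t^*}\le2(Z_{t^*}-1)^2+2\cdot\mathbf 1\{S>1\}$. Hence $1-\E Z_T\le12x$. The normalized return has second moment at most $\E T^2/H^2\le2$ in both models. Cauchy--Schwarz now gives
\[
|\hat J-J|^2\le16(1-\E Z_T)\le cF^e(h).
\]

If the error exceeds $\Delta$ for some intervention, then $F^e(h)\ge\Delta^2/c$. Theorem~\ref{thm:tilt} with the subadditivity of $\psi$, or Theorem~\ref{thm:mtp}, then contradicts \eqref{eq:mle} for the stated $n$. The event \eqref{eq:mle} does not depend on the intervention.
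\end{proof}

\subsection{Lower Bounds for Sections~\ref{sec:bounds} and~\ref{sec:est}}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and of the lower bounds in Theorem~\ref{thm:eff}]
Let $\mathsf G_\theta$ generate the continuous-time chain on $\{1,\dots,k\}$ with unit rates between neighbors and an additional rate $\theta$ from $k$ to $1$. The resolvent $R_\theta=(I-\mathsf G_\theta)^{-1}$ satisfies $0<R_\theta(1,k)<R_\theta(k,k)$, and
\[
\partial_\theta R_\theta(1,k)=R_\theta(1,k)\{R_\theta(1,k)-R_\theta(k,k)\}<0 .
\]
Set $\Delta_0=\{R_{1/4}(1,k)-R_{3/4}(1,k)\}/3$. Both constructions start at state $1$, pay $r=\mathbf 1\{s=k\}$, and use $\theta\in\{1/4,3/4\}$. In both we will have
\begin{equation}\label{eq:limit}
J=d^e(k)\to R_\theta(1,k),\qquad v(i)/H\to R_\theta(i,k).
\end{equation}
An accurate estimator then requires total variation distance at least $1/3$ between the two laws of $n$ episodes.

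The \emph{flow} from $s$ to $s'$ under an occupancy $d$ is $d(s)P(s,s')$. For any set $A$,
\begin{equation}\label{eq:balance}
d(A)=p_1(A)+\gamma H\{\text{flow into }A-\text{flow out of }A\}.
\end{equation}

\paragraph{Tilting policies.}
Take $u(1)=\delta$ and $u(0)=1$, and fix a small $\beta>0$. Call the states $1,\dots,k$ hubs. Add a state $\dagger$ that moves to hub $1$ with probability $\theta$ and to hub $k$ otherwise. Add $2k-1$ ladders, each a path of $N$ new states called rungs. Up ladders lead from $i$ to $i+1$ for $i<k$, and from $k$ to $\dagger$. Down ladders lead from $i+1$ to $i$.

Put $\lambda=(K-k)/(2kN)$. The correct action is $1$ on up ladders and $0$ on down ladders, and $\bpol$ takes it with probability $\beta$. The correct action advances one rung with probability $\lambda$, the last rung advancing to the ladder's destination. In every other case the process returns to the ladder's starting hub. A hub enters each of its ladders with a probability at most $\lambda$, chosen below, and otherwise stays put. Actions have no effect at hubs or at $\dagger$. Mass $1$ on each hub and $\lambda$ on each other state shows that the MDP is $K$-dominated.

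Let $\delta_\beta=\min\{\delta/(1+(\delta-1)\beta),\ \beta+\delta(1-\beta)\}$. The tilt multiplies the probability of advancing by at least $\delta_\beta$ on up ladders. It divides that probability by at least $\delta_\beta$ on down ladders. Let $N$ be the largest integer with $(\lambda\beta/\delta)^{N+1}\ge1/H$, so $N\sim\log H/\log\log H$. We can then choose the entry probabilities so that, under $\epol$, each ladder is entered and completed with probability exactly $1/H$.

Starting from any hub, the other states have total occupancy $O(\lambda)=o(1)$. The flow out of the end of a ladder from hub $i$ is $\gamma^Nd(i)$ times the probability of entering and completing it. Apply \eqref{eq:balance} to each hub together with its outgoing ladders, grouping $\dagger$ with hub $k$. Since $\gamma^N\to1$, the row vector $D$ of hub occupancies under $\epol$ satisfies $D=p_1+D\mathsf G_\theta+o(1)$. This proves \eqref{eq:limit}, and also $Hd^e(\dagger)\to R_\theta(1,k)$.

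Under $\bpol$, apply \eqref{eq:balance} to the union of the groups above $i$. The up flow is at least the down flow, so $d^b(i+1)\le\delta_\beta^{-2N}d^b(i)$. Therefore
\[
Hd^b(\dagger)\le\delta_\beta^{-(2k-1)N}.
\]
The left side is the expected number of visits to $\dagger$ in an episode, and the two models differ only there. Hence $n\ge\delta_\beta^{(2k-1)N}/3$ is necessary. Moreover,
\[
\Upsilon\ge\frac{d^e(\dagger)^2}{d^b(\dagger)}\,\gamma^2\theta(1-\theta)\{v(k)-v(1)\}^2\ge H\delta_\beta^{(2k-1)N}/c .
\]
Finally, $\delta_\beta\to\delta$ as $\beta\to0$.

\paragraph{Modified treatment policies.}
Use only the states $1,\dots,k$. Action $1$ has transition matrix $I+\mathsf G_\theta/H$, and action $0$ moves to state $1$. Let $\bpol(1\mid s)=1/C$ and $\tau\equiv1$. Then $\eta\le C$, and \eqref{eq:limit} follows from \eqref{eq:balance}. Under $\bpol$, applying \eqref{eq:balance} to $\{i+1,\dots,k\}$ gives $(1-1/C)d^b(i+1)\le d^b(i)/H$. So $d^b(k)\le cH^{1-k}$.

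The two kernels differ only at $k$, by at most $1/H$ in total variation. The episode laws therefore differ by at most $d^b(k)$, which gives $n\ge H^{k-1}/c$. Also
\[
\Upsilon\ge\gamma^2\var[v(s')\mid s=k,a=1]\,d^e(k)^2/d^b(k)\ge H^k/c .\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:tmdp}}

A \emph{scored chain} is a time-varying Markov chain $X_0,\dots,X_T$, with $T\le H$, together with scores $g_t(X_{t-1},X_t)\in[-1,1]$ that have mean zero given each value of $X_{t-1}$. Its \emph{sensitivity} is $\|\E[\sum_tg_t\mid X_T]\|$, where
\[
\|Z\|=\inf\{B>0:\E e^{|Z|/B}\le2\}.
\]
Conditional expectation does not increase this norm. So we may bound sensitivity by conditioning on more variables. Let $b_j$ be the supremum of the sensitivity over chains with at most $j$ states at each time.

\begin{lemma}\label{lem:thin}
Suppose $X_t=\Phi_t(X_{t-1})$ for independent random maps $\Phi_t$, and that for some $c_0>0$:
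\begin{enumerate}
\item[(i)] among any $j+1$ given points, two have the same image with probability at least $c_0$;
\item[(ii)] for each $n>j$, each $\Phi_t$ comes with a random set of at most $n$ points that, for every $x$, contains $\Phi_t(x)$ with probability at least $1-e^{-c_0n}$.
\end{enumerate}
Then the sensitivity is at most $c(b_j+1)\log H$, where $c$ depends only on $j$ and $c_0$.
\end{lemma}

\begin{proof}
Put $\zeta=1/\{20(j+1)H^2\}$. Consider the composition $\Phi$ of $l$ consecutive maps. Apply (ii) to the first. By (i), the others merge its $n$ points into at most $j$, except with probability $n^{j+1}(1-c_0)^{l-1}$. For suitable $n,l\le c\log H$, we obtain a random set $D$ of at most $j$ points with $\P(\Phi(x)\notin D)\le\zeta^2$ for every $x$.

Split the scores by $t$ modulo $l+1$. It suffices to bound the contribution of each class $t_1<\dots<t_m$ by $c(b_j+1)$. Drop its last score, which has norm at most $2$. Let $Y_i=X_{t_i-1}$. Let $\omega_i$ be the randomness of the $l$ maps following $t_i$, and let $D_{i+1}$ be their set. Given $\omega=(\omega_i)_{i<m}$, the chain $Y$ has kernels $R_i$ and scores $\bar g_i=\E[g_{t_i}\mid Y_i,Y_{i+1},\omega_i]$, both determined by $\omega_i$. By the Markov property it suffices to bound $\|\E[\sum_{i<m}\bar g_i\mid\omega,Y_m]\|$.

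Put $B=2b_j+3$. Let $M<\infty$ be the supremum of
\[
\E\exp\Big(\Big|\E\Big[\sum_{a\le i<m}\bar g_i\,\Big|\,\omega,Y_m\Big]\Big|\Big/B\Big)
\]
over starting indices $a$ and fixed starting points $Y_a$. Fix such a start and reset $D_a=\{Y_a\}$. Call $i$ good if $R_i(y,D_{i+1})\ge1-\zeta$ for all $y\in D_i$. Let $i^*$ be the first $i\in[a,m)$ that is not good or has $Y_{i+1}\notin D_{i+1}$. Set $i^*=m$ if there is none. For $i<m$, given the past and $i^*\ge i$, Markov's inequality shows that $i^*=i$ has probability at most $(j+1)\zeta$.

Let $Z_i=\E[\bar g_a+\dots+\bar g_{i-1}\mid\omega,Y_i,i^*\ge i]$, which involves only $Y_i$ and $\omega_a,\dots,\omega_{i-1}$. Fix $\omega$ for which $a,\dots,i-1$ are good. Compare $Y$ with the $j$-state chain whose kernels are conditioned to land in the next set $D$. On $\{i^*\ge i\}$, the ratio of their path probabilities lies in $[1-H\zeta,1]$. Recentering the scores for the new chain changes each by at most $2\zeta$. So $Z_i$ is within $2H^2\zeta+2H\zeta\le1$ of a variable whose norm under the new chain is at most $2b_j$. Therefore
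\[
\E[e^{|Z_i|/B};\,i^*\ge i]\le2e^{1/3}\le3 .
\]

Now condition also on $i^*$ and, if $i^*<m$, on $Y_{i^*}$ and $Y_{i^*+1}$. On $\{i^*=i<m\}$, the conditional expectation splits into $Z_i$, one score, and the corresponding quantity for the chain restarted at $Y_{i+1}$. The last involves only fresh randomness. Hence
\[
M\le3+3e^{1/3}H(j+1)\zeta M\le3+M/2 .
\]
So $M\le6$, and by Jensen's inequality the norm is at most $3B$.
\end{proof}

\begin{lemma}\label{lem:sens}
For $K\ge2$, a scored chain with $K$-dominated transitions has sensitivity at most $c(\log H)^{k-1}$, where $c$ depends only on $K$.
\end{lemma}

\begin{proof}
\emph{Two states.} Fix a final state of probability $J>0$, and let $V_t(x)$ be its probability given $X_t=x$. Let $\underline V_t$ and $\overline V_t$ be the minimum and maximum of $V_t$. They move apart as $t$ grows, and $\underline V_0\le J\le\overline V_0$. From a state of value $m$ at time $t-1$, the expected positive increment is $(\overline V_t-m)(m-\underline V_t)/(\overline V_t-\underline V_t)$, with $0/0=0$.

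For the lower state this is at most $\underline V_{t-1}-\underline V_t$. For the upper state it is at most $\overline V_{t-1}\log(\overline V_t/\overline V_{t-1})$, and that state has probability at most $J/\overline V_{t-1}$. Summing,
\[
\Big|\E\Big[V_T(X_T)\sum_tg_t\Big]\Big|\le\sum_t\E|V_t(X_t)-V_{t-1}(X_{t-1})|\le2J\log(e/J).
\]
So the conditional mean score at that state is at most $2\log(e/J)$ in absolute value. This gives $b_2\le8$.

\emph{From $j$ to $j+1$ states.} Pad each state space to size $j+1$, and form a random map by sampling the rows of a transition matrix $P$ independently. The probability of a collision is continuous in $P$ and vanishes only at permutation matrices. It is therefore at least some $c_0>0$ on the compact set $\mathcal P$ of matrices for which no permutation $\Pi$ has $P(x,\Pi x)>3/4$ for all $x$.

Suppose such a $\Pi$ exists, and let $\lambda=2\max_x\{1-P(x,\Pi x)\}$. If $\lambda=0$, the step is a permutation with zero score. Otherwise write $P=(1-\lambda)\Pi+\lambda\tilde P$. Then $\tilde P(x,\Pi x)\ge1/2$, with equality in some row, so $\tilde P\in\mathcal P$. Put $\tilde g=gP/(\lambda\tilde P)$. It has mean zero under $\tilde P$ and equals $g$ off the permutation. On the permutation, the centering of $g$ gives $|gP|\le\lambda/2$. So $|\tilde g|\le1$.

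Realize this step by an independent coin that selects $(\tilde P,\tilde g)$ with probability $\lambda$ and $(\Pi,0)$ otherwise. The old score is the conditional mean of the new score given the path. Condition on the coins and remove the permutation steps by relabeling. Lemma~\ref{lem:thin} gives $b_{j+1}\le c(b_j+1)\log H$. Hence $b_k\le c(\log H)^{k-2}$.

\emph{Dominated transitions.} Draw independent proposals $y_i\sim\Lambda/K$ and uniform variables $U_i$. Let $\Phi_t(x)$ be the first $y_i$ with $U_i\le\frac{\mathrm dP_t(x,\cdot)}{\mathrm d\Lambda}(y_i)$. Each point accepts each proposal with probability $1/K$, so the first $n$ proposals give (ii). Among $k+1$ points, the expected number accepting the first proposal is $(k+1)/K>1$. This gives (i) with $j=k$. Lemma~\ref{lem:thin} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tmdp}(a)]
Let $J_\theta$ be the probability of $s_t\in A$ under the tilts $u_i^\theta$, and assume it is positive. The derivative in $\theta$ of each log transition density is centered and at most $\log\delta$ in absolute value. Jensen's inequality gives $\E[|Z|;E]\le\|Z\|\,\P(E)\log\{2/\P(E)\}$ for any event $E$. By Lemma~\ref{lem:sens},
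\[
|\partial_\theta\log\log(2/J_\theta)|\le c(\log H)^{k-1}\log\delta\le\log(1+\epsilon)
\]
when $c_1$ is small. Integrating over $\theta$ gives the first claim.

The decreasing rearrangement of the state density ratio under $p^e_t$ is thus at most $(2/z)^\epsilon$. Put $x_t=\E_{\epol}\xi_t^2/H^2$. The $\xi_t$ are martingale differences of the return, so $\sum_tx_t\le1$. As in the proof of Theorem~\ref{thm:eff},
\[
\E[\mu_t^2\xi_t^2]\le\delta H^2\int_0^{x_t}(2/z)^\epsilon\,\mathrm dz\le cH^2x_t^{1-\epsilon}.
\]
By concavity, $\sum_tx_t^{1-\epsilon}\le H^\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tmdp}(b)]
Let $\bpol$ be uniform on $\{0,1\}$, with $u(1)=\delta$ and $u(0)=1$. Put $\beta=K-k$ and fix an action $a^*$, chosen below. A level-$1$ trial lasts $m$ steps. It succeeds if at every step the action is $a^*$ and an independent coin of bias $\beta$ shows heads. A level-$(j+1)$ trial consists of $n_j$ consecutive level-$j$ trials, and succeeds if none of them does. The process runs one level-$k$ trial.

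The states are $1,\dots,k,\star$. State $j$ records that $j$ is the highest level whose current trial has already failed. Lower levels are then irrelevant until that trial ends. If no current trial has failed, the state is $1$ at the start of a level-$1$ trial and $\star$ inside it. The final state is $1$ on success and $k$ on failure. This defines a TMDP. Every transition into $\star$ has probability at most $\beta$, so it is $K$-dominated.

The success probabilities satisfy $p_1=\{\beta\pi(a^*)\}^m$ and $p_{j+1}=(1-p_j)^{n_j}$; superscripts will indicate the policy. Let $m$ be the largest integer with $p:=(\beta/2)^m\ge H^{-\epsilon/(2k)}$, and put $\lambda=\log(1/p)$. Both $m$ and $\lambda$ have order $\log H$. Take
\[
n_j=\lceil\lambda/p_j^b\rceil\quad(j\le k-2),\qquad n_{k-1}=\lfloor H^{1-\epsilon/2}\rfloor .
\]
By induction $p_j^b\sim p$ for $j\le k-1$. The total length is at most $m(2\lambda/p)^{k-2}n_{k-1}=o(H)$.

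Let $x_j=\log(p_j^e/p_j^b)$. Then $|x_1|\ge m\min(\log\delta,1)/4$, and $a^*$ determines the sign of $x_1$. The signs alternate, and for $j\le k-2$,
\[
|x_{j+1}|\ge n_j|p_j^e-p_j^b|\ge\lambda|e^{x_j}-1|\ge(\lambda/2)\min(|x_j|,1).
\]
For large $c_2$ and $H$, we can therefore choose $a^*$ so that $x_{k-1}\le-2$.

Pay a single fair-coin reward after a successful level-$k$ trial, and no other reward. For large $H$,
\[
4\Upsilon\ge\frac{(p_k^e)^2}{p_k^b}\ge\exp\{n_{k-1}(p^b_{k-1}-4p^e_{k-1})\}\ge\exp(H^{1-3\epsilon/4}/4),
\]
which proves the claim.
\end{proof}

\end{document}
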